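# Block-decomposable relaxations for pseudoboolean optimization: a universal hierarchy and the limits of decomposing RLT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DRL\* hierarchy of Minoux and Ouzia approaches the strength of the Sherali–Adams (RLT) relaxations with a system that splits into independent blocks once some linking variables are fixed. We study all formulations with this structure, for unconstrained pseudoboolean optimization in $N$ variables, with constraints that do not depend on the objective.

We define a hierarchy $\mathrm{DRL}(d,k,e)$, in a linear and a semidefinite version, with $O(N^d)$ linking variables and $O(N^k)$ blocks of size $O(N^e)$, and we prove that it is universal. Suppose that a formulation has $O(N^\alpha)$ linking variables and $O(N^\beta)$ blocks of size $O(N^\gamma)$, where $\alpha<d+1$ and $\beta/(k+1)+\gamma/(e+1)<1$. Then, on the worst relabelling of any fixed objective of degree at most $d$, its bound is asymptotically no better than that of $\mathrm{DRL}(d,k,e)$. For linear blocks of bounded size, this identifies the best possible bound.

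As an application, fix $t\ge4$ and $\eta>0$. For some $c>0$ and all large $N$, a linear formulation as strong as rank $t$ RLT on quadratic objectives needs more than $N^{t-1-\eta}$ linking variables, or a block of size more than $N^{t-1-\eta}$, or more than $2^{N^c}$ blocks. DRL\* attains this strength with $O(N^t)$ linking variables. We also prove a version for semidefinite blocks and, for linear blocks, a separation with a constant relative gap.

## 1. Introduction

Let $f$ be a pseudoboolean function of degree at most $d$ in $N$ variables, and consider the problem

$$\min\{f(y): y\in\{0,1\}^N\}. \tag{1}$$

Its standard formulation as a 0–1 mixed integer program has a variable $\xi_J$ for each product $\prod_{j\in J}y_j$ with $1\le|J|\le d$, and the constraints

$$0\le \xi_J\le y_j\le 1\quad (j\in J),\qquad \xi_J\ge \sum_{j\in J}y_j-|J|+1. \tag{2}$$

Stronger relaxations are provided by the Lift-and-Project (L&P) closures [2] and the RLT closures [21]. An L&P closure is an intersection of independent blocks in the original space, so it can be treated by Benders decomposition [4]. Minoux and Ouzia [18] introduced DRL\* to keep a block structure while approaching the strength of RLT. The price is a master problem that contains the products of up to $d$ variables at rank $d$. Related block structures occur in semidefinite hierarchies [1,12].

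Their work raises a general question. How strong can a block-decomposable relaxation be, if the linking variables and the blocks may be designed in any way? In particular, could another decomposition reach the RLT bound with a small master problem, by using many more blocks?

The closest known results concern total size. Chan, Lee, Raghavendra and Steurer [5] proved that polynomial-size linear relaxations of constraint satisfaction problems are no stronger than a constant number of Sherali–Adams rounds. Kothari, Meka and Raghavendra [16] extended the comparison to weakly exponential size. Lee, Raghavendra and Steurer [17] proved a semidefinite analogue, and Kothari and Lin [15] recently obtained nearly exponential semidefinite lower bounds. These theorems cannot answer the question above, because a fixed rank of RLT already has polynomial size, while a useful decomposition may be far larger. Lower bounds on the number of additional variables were obtained by Conforti, Di Summa and Faenza [7], who proved by counting facets that Balas' formulation is optimal in this respect. A simulation theorem with two separate resources is known in deterministic communication complexity [6].

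In this paper, the number of linking variables, the number of blocks and the size of a block are treated as three separate resources. Our main result, Theorem 7, states that each of them can be replaced by one explicit operation:

- arbitrary linking variables by the products of at most $d$ variables;
- arbitrary families of blocks by L&P disjunctions on $k$ variables;
- the arbitrary content of a block by low-degree RLT or sum-of-squares constraints.

The comparison is made on the worst copy of an objective that involves few of the $N$ variables. It applies to formulations whose constraints are fixed before the objective is chosen, as those of the L&P, DRL\* and RLT closures are. It assumes no symmetry and no bound on the coefficients.

Section 2 defines the model and the hierarchy. Section 3 shows separately how the linking variables and a single block reduce to low degree. Section 4 combines these facts. In Section 5 we show, for each $d\ge3$, that $N^d$ is the threshold on the number of linking variables for a family of quadratic problems of treewidth at most $d+1$. Below the threshold, even $2^{N^c}$ linear blocks of size $N^{d-\eta}$ do not help. The statement on RLT in the abstract follows from this. Section 6 lists some remaining questions.

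## 2. Block-decomposable relaxations: principle and special cases

We write $[m]=\{1,\dots,m\}$ and $\chi_T(x)=\prod_{j\in T}(1-2x_j)$. Every function on a Boolean cube has a unique expansion $g=\sum_T\hat g(T)\chi_T$. Expectations without a subscript are uniform over the cube. We measure objectives by

$$\|f\|=\sum_{T\ne\emptyset}|\hat f(T)|.$$

A *copy* of $f:\{0,1\}^m\to\mathbb R$ is a function $y\mapsto f(y_{i_1},\dots,y_{i_m})$ on $\{0,1\}^N$, with distinct indices.

### 2.1. Block formulations

A *block formulation* $Q$ with parameters $(D,M,s)$, all positive, has *linking variables* $\xi\in\mathbb R^D$ and $M$ blocks. Block $b$ has its own *private variables* $\omega_b$, in any number. Its constraints involve only $(\xi,\omega_b)$. They consist of any number of linear equations, together with

- at most $s$ linear inequalities, in the *linear case*;
- one linear matrix inequality of order at most $s$, in the *semidefinite case*.

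Constraints of the master problem count as blocks without private variables.

Each $y\in\{0,1\}^N$ is assigned a feasible point $(\xi(y),\omega(y))$. The formulation *represents* $f$ if an affine function $\ell_f$ is given with $\ell_f(\xi(y))=f(y)$ for all $y$. The resulting lower bound $\mathrm{val}_Q(f)$ is the infimum of $\ell_f(\xi)$ over the feasible set.

Let $V$ be the space of functions of $y$ spanned by $1,\xi_1(y),\dots,\xi_D(y)$.

**Lemma 1.** *There are nonnegative functions $u_{b,i}(y)$, $i\le s$, or positive semidefinite matrices $B_b(y)$ of order at most $s$, with the following property. Whenever $\mathrm{val}_Q(f)\ge c$, we have $f-c=\lambda+\sum_bF_b$, where $\lambda\ge0$ is a constant, $F_b\in V$, and*

$$F_b=\sum_i\lambda_{b,i}u_{b,i}\quad(\lambda_{b,i}\ge0),\qquad\text{respectively}\qquad F_b=\operatorname{Tr}(A_bB_b)\quad(A_b\succeq0).$$

**Proof.** Let $u_{b,i}(y)$ and $B_b(y)$ be the slacks at the assigned points.

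In the semidefinite case, first restrict the matrix of block $b$ to the sum of the ranges of the $B_b(y)$, by adding linear equations to that block. This preserves the assigned points and cannot lower the bound. It also makes the barycenter of the assigned points strictly feasible.

In both cases duality now expresses $\ell_f-c$, identically in all variables, as a nonnegative constant plus one combination of the constraints of each block. The variables $\omega_b$ occur only in the $b$-th combination, so they cancel within it. Evaluating that combination at the assigned points gives $F_b\in V$. □

### 2.2. The hierarchy DRL(d,k,e)

In the linear case, let $\mathcal C_e$ be the set of nonnegative functions that depend on at most $e$ variables, and put $\bar e=e$. In the semidefinite case, let $\mathcal C_e$ be the set of squares of polynomials of degree at most $e$, and put $\bar e=2e$. For $a\in\{0,1\}^K$, let $1_a$ be the indicator of $x_K=a$; this is a $|K|$-factor in the terminology of [18]. We always assume $1\le d\le k+\bar e$.

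**Definition 2.** The relaxation $\mathrm{DRL}(d,k,e)$ on $m$ variables consists of the vectors $z=(z_T)_{|T|\le d}$ with $z_\emptyset=1$ that satisfy the following condition. For every $K\subseteq[m]$ with $|K|\le k$, there is a linear functional $Z_K$ on $\operatorname{span}\{\chi_T:|T\setminus K|\le\bar e\}$ such that

1. $Z_K(\chi_T)=z_T$ whenever both sides are defined;
2. $Z_K(1_ah)\ge0$ for all $a\in\{0,1\}^K$ and all $h\in\mathcal C_e$ in the variables outside $K$.

For any function $g$ we write $z(g)=\sum_{|T|\le d}z_T\hat g(T)$. If $\deg f\le d$, the minimum of $z(f)$ is denoted by $\mathrm{val}_{d,k,e}(f)$. A superscript $+$ indicates the semidefinite case when the two cases must be distinguished.

If $T\cap K=\emptyset$ and $|T|\le\bar e$, then $1\pm\chi_T\in\mathcal C_e$. In the semidefinite case, this is seen by splitting $T$ into two parts $T',T''$ of size at most $e$ and writing $1\pm\chi_T=\frac12(\chi_{T'}\pm\chi_{T''})^2$. Hence

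$$|Z_K(1_a\chi_T)|\le Z_K(1_a),\qquad \sum_aZ_K(1_a)=1. \tag{3}$$

It follows that all the numbers $Z_K(\chi_T)$ and $z_T$ lie in $[-1,1]$.

On $N$ variables, $\mathrm{DRL}(d,k,e)$ is a block formulation with one block for each $K$. Its points restrict to points of the same relaxation on any subset of the variables. It therefore gives a bound of at least $\mathrm{val}_{d,k,e}(f)$ on every copy of $f$.

### 2.3. The L&P, DRL\* and RLT hierarchies

For $e=0$, Definition 2 says that on every set of at most $k$ variables, the $z_T$ are moments of a probability distribution. Below, RLT and DRL\* are applied to the cube, and the objective is expressed in their product variables. We identify products and characters $\chi_T$ by a change of basis.

**Proposition 3.** *Let $N\ge k\ge d$ and $N>d$. In the linear case:*

1. *Rank $d$ RLT is $\mathrm{DRL}(d+1,d+1,0)$.*
2. *Rank $d$ DRL\*, projected onto the products of at most $d$ variables, is $\mathrm{DRL}(d,d+1,0)$.*
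3. *The rank $k$ L&P closure of (2) is contained in $\mathrm{DRL}(d,k,0)$.*
4. *Let $f$ be quadratic and $d\ge2$. Suppose that its interaction graph has a tree decomposition with bags of size at most $k$, in which adjacent bags share at most $d$ variables. Then $\mathrm{val}_{d,k,0}(f)=\min f$.*

**Proof.** The RLT constraints say that all linearized $(d+1)$-factors are nonnegative, which gives 1.

By [18, Proposition 7], the DRL\* variables for a product of at most $d$ variables all coincide. The variable for $y_j\prod_{i\in J}y_i$, with $|J|=d$ and $j\notin J$, occurs only in the constraints saying that the factors on $J\cup\{j\}$ are nonnegative. This gives 2.

For each $K$, a point of the L&P closure is a convex combination of solutions of (2) that are binary on $K$. At these solutions, $\xi_J=\prod_{j\in J}y_j$ for all $J\subseteq K$, which gives 3.

For 4 we use the usual junction tree argument [22]. The distributions on adjacent bags agree on their intersection, so they extend to a global distribution. The expectation of $f$ under it is $z(f)$. □

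**Table 1.** Parameters on $N$ variables, for fixed $d,k,e$.

| Relaxation | Linking variables | Blocks | Block size |
|---|---|---|---|
| Rank $d$ RLT | $O(N^{d+1})$ | $O(N^{d+1})$ | $O(1)$ |
| Rank $d$ DRL\* | $O(N^d)$ | $O(N^{d+1})$ | $O(1)$ |
| $\mathrm{DRL}(d,k,e)$, both cases | $O(N^d)$ | $O(N^k)$ | $O(N^e)$ |

## 3. Connections between arbitrary formulations and low-degree polynomials

Fix $m,n,D,M,s,d,e$ and $0<\delta\le1/2$, and put

$$\Delta=\max(d,\bar e),\qquad \nu=(m+1)^\Delta,\qquad \Lambda=\log_2\frac{2Ms}{\delta^2},\qquad \kappa=\frac{4\Delta\Lambda^\Delta}{\delta^2}. \tag{4}$$

There are at most $\nu$ subsets of $[m]$ of size at most $\Delta$.

We label $mn$ of the coordinates of $y$ by the pairs in $[m]\times[n]$. A *pointer* $p\in[n]^m$ selects the coordinates $(j,p_j)$. Write $y_p$ for the selected bits, and put $p(T)=\{(j,p_j):j\in T\}$. Averaging a function $u(y)$ over the other coordinates gives

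$$u|_p(x)=\mathbb E[u(y)\mid y_p=x]=\sum_{T\subseteq[m]}\hat u(p(T))\chi_T(x).$$

We need a standard consequence of the Bonami inequality. That inequality states that $\|h\|_q\le(q-1)^{\ell/2}\|h\|_2$ when $\deg h\le\ell$ and $q\ge2$ [19, Chapter 9].

**Lemma 4.** *If $0\le u\le2^\Lambda$ and $\mathbb Eu=1$, then $\sum_{|U|\le\ell}\hat u(U)^2\le4\Lambda^\ell$ for every $\ell$.*

**Proof.** Let $h$ be the part of $u$ of degree at most $\ell$. Take $q=\Lambda+1$, with conjugate exponent $q'$. Then $\|u\|_{q'}\le2^{\Lambda/q}\le2$, so

$$\|h\|_2^2=\mathbb E[uh]\le2\|h\|_q\le2\Lambda^{\ell/2}\|h\|_2.\qquad\square$$

### 3.1. The linking variables

The next lemma uses only the dimension of $V$. It applies to all bounded densities in $V$ at once, which is what later allows the number of blocks to be very large.

**Lemma 5.** *Let $\mathcal U=\{u\in V:0\le u\le2^\Lambda,\ \mathbb Eu=1\}$, and suppose that*

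$$n\ge D^{1/(d+1)}m^2\Lambda/\delta^2. \tag{5}$$

*Then all but a fraction $4\delta$ of the pointers satisfy*

$$\sum_{|T|>d}|\hat u(p(T))|\le\delta\qquad\text{for every }u\in\mathcal U. \tag{6}$$

**Proof.** Put $\alpha(U)=\sup_{u\in\mathcal U}|\hat u(U)|$, and fix $\ell\ge1$. The vectors $(\hat u(U))_{|U|=\ell}$, for $u\in V$, form a subspace of dimension at most $D$. Let $P$ be the orthogonal projector onto it. By Lemma 4 and the Cauchy–Schwarz inequality, $\alpha(U)^2\le4\Lambda^\ell P_{UU}$. Taking the trace gives

$$\sum_{|U|=\ell}\alpha(U)^2\le4D\Lambda^\ell.$$

For uniform $p$ and $|T|=\ell$, we therefore have $\mathbb E_p\,\alpha(p(T))\le2\sqrt D\,(\Lambda/n)^{\ell/2}$. By (5),

$$\mathbb E_p\sum_{|T|>d}\alpha(p(T))\le2\sqrt D\sum_{\ell>d}\Big(\frac{m^2\Lambda}{n}\Big)^{\ell/2}\le4\delta^{d+1}\le4\delta^2.$$

Markov's inequality finishes the proof. □

### 3.2. A single block

Let $I\subseteq[m]$, and consider pointers in $[n]^I$. A probability distribution $\pi$ on them is *$\theta$-spread* if $\pi(p_S=v)\le\theta^{|S|}$ for all $S\subseteq I$ and all $v$. For any set $J$ of at most $\kappa$ coordinates, a union bound then gives

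$$\pi(p\text{ selects more than }e\text{ elements of }J)\le(\kappa\theta)^{e+1}. \tag{7}$$

Call $\varphi:\{0,1\}^I\to\mathbb R$ a *test function* if its degree is at most $\Delta$, all $|\hat\varphi(T)|\le1$, and $\mathbb E[\varphi h]\ge0$ for all $h\in\mathcal C_e$. A test function satisfies $|\varphi|\le\nu$.

The following lemma adapts the arguments of [5] and [17] to spread distributions. In the semidefinite case, a moment comparison takes the place of the entropy argument of [17].

**Lemma 6.** *Let $\pi$ be $\theta$-spread, with*

$$s(\kappa\theta)^{e+1}\le\delta^3. \tag{8}$$

*Let $G_p=\sum_{i\le s}\lambda_i(p)u_i$ with $\lambda_i(p),u_i\ge0$ in the linear case. Let $G_p(y)=\operatorname{Tr}(A_pB(y))$, with positive semidefinite matrices of order at most $s$, in the semidefinite case. Suppose that $G_p\le2M/\delta$ and $\mathbb EG_p\le2\nu$ for all $p$ in the support of $\pi$. Then every test function satisfies*

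$$\mathbb E_{p\sim\pi}\,\mathbb E[\varphi\cdot G_p|_p]\ge-12\nu^2\delta.$$

**Proof.** *Linear case.* Discard the zero functions and normalize so that $\mathbb Eu_i=1$. Then $\sum_i\lambda_i(p)\le2\nu$.

Call $i$ *flat* if $u_i\le2^\Lambda$. If $i$ is not flat, then $\lambda_i(p)\le(2M/\delta)2^{-\Lambda}=\delta/s$. These indices together contribute at least $-\nu\delta$.

For flat $i$, let $J_i$ be the union of the sets $U$ with $|U|\le\Delta$ and $|\hat u_i(U)|>\delta$. By Lemma 4, $|J_i|\le\kappa$. By (7) and (8), the pointers that select more than $e$ elements of some $J_i$ have probability at most $\delta$. They contribute at least $-2\nu^2\delta$.

For any other pointer and any flat $i$, put $S_i=\{j:(j,p_j)\in J_i\}$. The part of $u_i|_p$ supported on subsets of $S_i$ is a conditional expectation of $u_i$, so it belongs to $\mathcal C_e$. All other coefficients of degree at most $\Delta$ have absolute value at most $\delta$. Hence $\mathbb E[\varphi\cdot u_i|_p]\ge-\nu\delta$, and the flat indices contribute at least $-2\nu^2\delta$. The total is at least $-5\nu^2\delta$.

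*Semidefinite case.* Restrict all matrices to the range of $\mathbb E_\pi A_p$; if this range is zero, there is nothing to prove. After a congruence we may assume $\mathbb E_\pi A_p=\mathrm{Id}$. Then $\operatorname{Tr}B(y)=\mathbb E_\pi G_p(y)$, so

$$B(y)\preceq(2M/\delta)\,\mathrm{Id},\qquad \sigma:=\mathbb E\operatorname{Tr}B\le2\nu.$$

The pointers with $\operatorname{Tr}A_p>s/\delta$ have probability at most $\delta$. Replace their matrices by zero. This changes the quantity to be bounded by at most $2\nu^2\delta$. We now have $A_p\preceq(s/\delta)\mathrm{Id}$ and $\mathbb E_\pi A_p\preceq\mathrm{Id}$. Put

$$H(y)=\mathbb E_\pi[\varphi(y_p)A_p].$$

This matrix polynomial has degree at most $\Delta$ and operator norm at most $\nu$. It remains to prove that $\mathbb E\operatorname{Tr}(HB)\ge-10\nu^2\delta$.

We first show that every matrix polynomial $R$ of degree at most $\kappa$ satisfies

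$$\mathbb E\operatorname{Tr}(HRR^{\mathsf T})\ge-2\nu\delta\,\mathbb E\|R\|_F^2. \tag{9}$$

The left side equals $\mathbb E_\pi\mathbb E\,\varphi(y_p)\|A_p^{1/2}R\|_F^2$. Write $R=R_p'+R_p''$, where $R_p''$ collects the characters that contain more than $e$ selected coordinates.

For fixed values of the other coordinates, $\|A_p^{1/2}R_p'\|_F^2$ is a sum of members of $\mathcal C_e$. Its expectation against $\varphi$ is therefore nonnegative. Parseval's identity, with (7) and (8), gives

$$\mathbb E_\pi\mathbb E\|A_p^{1/2}R_p'\|_F^2\le\mathbb E_\pi\mathbb E\|A_p^{1/2}R\|_F^2\le\mathbb E\|R\|_F^2,$$

$$\mathbb E_\pi\mathbb E\|A_p^{1/2}R_p''\|_F^2\le\frac s\delta(\kappa\theta)^{e+1}\mathbb E\|R\|_F^2\le\delta^2\,\mathbb E\|R\|_F^2.$$

By the Cauchy–Schwarz inequality, replacing $R$ by $R_p'$ changes the left side of (9) by at most $2\nu\delta\,\mathbb E\|R\|_F^2$. This proves (9).

Now put $X=\mathrm{Id}-H/\nu\succeq0$, $r=\lceil\Lambda/\delta\rceil$ and $\mu_j=\mathbb E\operatorname{Tr}X^j$. Since $r\Delta\le\kappa$, we may apply (9) to $R=X^r$. It yields $\mu_{2r+1}\le(1+2\delta)\mu_{2r}$. The power mean inequality gives

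$$(\mu_{2r}/\mu_0)^{1/(2r)}\le(\mu_{2r+1}/\mu_0)^{1/(2r+1)}.$$

Together these imply $\mu_{2r}\le s(1+2\delta)^{2r}$.

If $\sigma<\delta$, then $\mathbb E\operatorname{Tr}(HB)\ge-\nu\delta$ and we are done. Otherwise, apply Jensen's inequality to the eigenvalues of $X(y)$, weighted by the diagonal entries of $B(y)$ in an eigenbasis of $X(y)$:

$$\frac{\mathbb E\operatorname{Tr}(XB)}{\sigma}\le\Big(\frac{\mathbb E\operatorname{Tr}(X^{2r}B)}{\sigma}\Big)^{1/(2r)}\le\Big(\frac{2M\mu_{2r}}{\delta^2}\Big)^{1/(2r)}\le2^{\Lambda/(2r)}(1+2\delta)\le1+5\delta.$$

Thus $\mathbb E\operatorname{Tr}(HB)=\nu(\sigma-\mathbb E\operatorname{Tr}(XB))\ge-5\nu\delta\sigma\ge-10\nu^2\delta$. □

## 4. Characterizing the strength of block formulations

We can now prove the main result. It holds in both cases: linear formulations are compared with the linear hierarchy, and semidefinite formulations with the semidefinite one.

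**Theorem 7.** *For all $d\ge1$ and $e\ge0$ there is a constant $C=C(d,e)$ with the following property. Let $k\ge0$ satisfy $d\le k+\bar e$. Let $f$ have degree at most $d$ in $m$ variables, and let $0<\varepsilon\le1$. Let $Q$ be a block formulation over $\{0,1\}^N$, with parameters $(D,M,s)$, that represents all copies of $f$. If*

$$N\ \ge\ \max\Big\{D^{\frac1{d+1}},\ M^{\frac1{k+1}}s^{\frac1{e+1}}\Big\}\cdot\Big(\frac{2m\log_2(2Ms)}{\varepsilon}\Big)^{C}, \tag{10}$$

*then some copy $f'$ of $f$ satisfies*

$$\mathrm{val}_Q(f')\le\mathrm{val}_{d,k,e}(f)+\varepsilon\|f\|.$$

**Proof.** Constant objectives are trivial, so assume $\|f\|=1$. Use the notation (4), with

$$n=\lfloor N/m\rfloor,\qquad\delta=\frac{\varepsilon}{31\nu^3},\qquad\theta=\frac{M^{1/(k+1)}}{\delta n}.$$

The quantities $m$, $1/\delta$, $\Lambda$ and $\kappa$ are bounded by powers of $2m\log_2(2Ms)/\varepsilon$, with exponents depending only on $d$ and $e$. For suitable $C$, hypothesis (10) therefore implies (5). It also implies $n\ge M^{1/(k+1)}s^{1/(e+1)}\kappa/\delta^4$, and hence (8).

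Let $z$ be an optimal point of $\mathrm{DRL}(d,k,e)$ for $f$. Let $c$ be the smallest bound given by $Q$ on the copies $f(y_p)$. If $c\le z(f)$, we are done. Otherwise $F=f-c$ is nonnegative, and $\mathbb EF\le\hat f(\emptyset)-z(f)\le1$. Consequently $F\le2$. We must prove that $z(F)\ge-\varepsilon$.

Lemma 1 gives $F(y_p)=\lambda(p)+\sum_bF_{p,b}(y)$ for every $p$. Put

$$w_{p,b}=\mathbb EF_{p,b},\qquad g_{p,b}=F_{p,b}|_p.$$

Then $0\le F_{p,b}\le2$ and $\sum_bw_{p,b}\le1$. Restricting to $p$ and averaging over $p$ gives

$$F=\mathbb E_p\lambda(p)+n^{-m}\sum_{p,b}g_{p,b}. \tag{11}$$

Give the pair $(p,b)$ the *weight* $\rho_b(p)=n^{-m}w_{p,b}$. The total weight is at most 1.

*Step 1: the linking variables.* Discard $(p,b)$ if $p$ fails (6) or if $w_{p,b}<\delta/M$. By Lemma 5, the discarded weight is at most $5\delta$.

For each remaining pair, $F_{p,b}/w_{p,b}$ belongs to $V$ and is at most $2M/\delta$, so it belongs to $\mathcal U$. Also, every Fourier coefficient of a nonnegative function is bounded in absolute value by its mean. Hence

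$$\sum_{|T|>d}|\hat g_{p,b}(T)|\le\delta w_{p,b},\qquad 0\le g_{p,b}\le(\nu+\delta)w_{p,b}\le2\nu w_{p,b}. \tag{12}$$

The second bound does not depend on $k$. It will let us condition on as many as $k$ variables without a loss exponential in $k$.

*Step 2: the number of blocks.* For each $b$, we partition the remaining pointers by a weighted form of the density-restoring procedure of [9,10].

Let $\mathcal R$ be the set of pointers not yet assigned. While $\rho_b(\mathcal R)>\delta/M$, choose an inclusion-maximal $K\subseteq[m]$ for which some $v$ satisfies

$$\rho_b(\mathcal R\cap\{p_K=v\})\ge\theta^{|K|}\rho_b(\mathcal R).$$

The empty set always satisfies this inequality. Remove $\Pi=\mathcal R\cap\{p_K=v\}$ as a *piece*.

By maximality, the normalized weight on $\Pi$ is $\theta$-spread on $[m]\setminus K$. Since $w_{p,b}\le1$, we have $\rho_b(\Pi)\le n^{-|K|}$. Therefore

$$(\theta n)^{|K|}<M/\delta\le(\theta n)^{k+1}.$$

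As $\theta n>1$, this gives $|K|\le k$.

When the procedure stops, discard what is left. Over all blocks, the discarded weight is now at most $6\delta$. The discarded terms of (11) form a nonnegative function of mean at most $6\delta$, so $z$ takes a value of at least $-6\nu\delta$ on their sum.

*Step 3: one piece.* Fix a piece $\Pi$, with its data $b,K,v$, and let $\pi$ be its normalized weight. Its contribution to (11) is $\rho_b(\Pi)\,g$, where

$$g=\mathbb E_{p\sim\pi}[g_{p,b}/w_{p,b}].$$

For $a\in\{0,1\}^K$, let $g^a$ be the function obtained from $g$ by setting $x_K=a$. Let $G_p$ be the function obtained from $F_{p,b}/w_{p,b}$ by setting the coordinates $(j,v_j)$, $j\in K$, to $a$. These coordinates are the same for all $p\in\Pi$, so the $G_p$ have the form required in Lemma 6. We have $G_p\le2M/\delta$, and (12) gives $\mathbb EG_p\le2\nu$. Since $g^a=\mathbb E_\pi G_p|_p$, Lemma 6 gives

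$$\mathbb E[\varphi g^a]\ge-12\nu^2\delta\qquad\text{for every test function }\varphi\text{ on }[m]\setminus K. \tag{13}$$

We use (13) twice. First, extend $Z_K$ by zero on the characters where it is undefined. When $Z_K(1_a)>0$, Definition 2 and (3) show that

$$\varphi_a=\sum_{T\cap K=\emptyset,\ |T|\le\bar e}\frac{Z_K(1_a\chi_T)}{Z_K(1_a)}\chi_T$$

is a test function. The other assignments $a$ contribute nothing, by (3). Since $g=\sum_a1_ag^a$, we obtain

$$Z_K(g)=\sum_{a:\,Z_K(1_a)>0}Z_K(1_a)\,\mathbb E[\varphi_ag^a]\ge-12\nu^2\delta.$$

Second, if $T\cap K=\emptyset$ and $\bar e<|T|\le d$, then both $\chi_T$ and $-\chi_T$ are test functions. Thus $|\widehat{g^a}(T)|\le12\nu^2\delta$ for every $a$. Averaging over $a$ with signs, we find that $|\hat g(T)|\le12\nu^2\delta$ whenever $|T|\le d$ and $|T\setminus K|>\bar e$.

Now compare the two functionals:

$$z(g)=Z_K(g)+\sum_{\substack{|T|\le d\\|T\setminus K|>\bar e}}z_T\hat g(T)-\sum_{\substack{|T|>d\\|T\setminus K|\le\bar e}}Z_K(\chi_T)\hat g(T).$$

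The first sum has absolute value at most $12\nu^3\delta$. By (12), the second has absolute value at most $\delta$. Hence $z(g)\ge-25\nu^3\delta$.

Summing over the pieces and adding the discarded terms gives $z(F)\ge-31\nu^3\delta=-\varepsilon$. □

For a fixed objective, the last factor in (10) is polylogarithmic in $Ms$. This gives the following statement.

**Corollary 8.** *Fix $f$ of degree at most $d$, and consider formulations that represent all its copies.*

1. *Suppose that $D=O(N^\alpha)$, $M=O(N^\beta)$ and $s=O(N^\gamma)$, with $\alpha<d+1$ and $\beta/(k+1)+\gamma/(e+1)<1$. Then the bound on the worst copy is at most $\mathrm{val}_{d,k,e}(f)+o(1)$ as $N\to\infty$.*
2. *Suppose that $k\ge d$, $d\le\alpha<d+1$ and $k\le\beta<k+1$. Consider linear formulations with $O(N^\alpha)$ linking variables and $O(N^\beta)$ blocks of bounded size. The best limiting bound that they achieve on the worst copy is exactly $\mathrm{val}_{d,k,0}(f)$.*

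**Proof.** For 1, condition (10) holds for every fixed $\varepsilon>0$ once $N$ is large. For 2, apply 1 with $e=\gamma=0$, and note from Table 1 that $\mathrm{DRL}(d,k,0)$ itself belongs to the class. □

In particular, once the exponents $d$ and $k$ are prescribed, nothing is gained asymptotically on the worst copy by replacing the linking variables of DRL\* with more elaborate ones.

## 5. Application to quadratic pseudoboolean optimization

The constant in Theorem 7 does not depend on $k$. We may therefore take $k$ as large as $\log_2M$, so that $M^{1/(k+1)}\le2$. It remains to find objectives on which increasing $k$ cannot compensate for decreasing $d$. Throughout this section, $d\ge3$.

### 5.1. Bounded treewidth and the RLT closures

We use a Tseitin parity system on a long wall. Take $d$ disjoint paths, called *wires*, the $i$-th having vertices $(i,1),\dots,(i,2L)$. *Column* $\tau$ consists of the vertices $(i,2\tau-1)$ and $(i,2\tau)$ for $1\le i\le d$. For $i<d$, join $(i,2\tau)$ to $(i+1,2\tau-1)$. Each column is then a path, and all degrees are at most three.

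Put $c_v=1$ at one vertex and $c_v=0$ at all others. Introduce a binary variable $x_j$ for each edge $j$ and a binary variable $q_v$ for each vertex $v$. Define

$$f=\sum_vf_v,\qquad f_v=\Big(\sum_{j\ni v}x_j-c_v-2q_v\Big)^2. \tag{14}$$

There are at most $5dL$ variables, and $\|f\|=O(dL)$.

If the parity condition $\sum_{j\ni v}x_j\equiv c_v\pmod2$ holds, then $q_v=\lfloor\frac12\sum_{j\ni v}x_j\rfloor$ makes $f_v$ vanish. If it fails, the minimum of $f_v$ over $q_v$ is 1. The parity conditions cannot all hold. Since the graph is connected, they can be made to fail at any one prescribed vertex only. Thus $\min f=1$.

**Lemma 9.** *If $k\ge1$ and $L=3d(k+1)$, then*

$$\mathrm{val}_{d-1,k,d-1}(f)\le0\qquad\text{and}\qquad\mathrm{val}^+_{d-1,k,\lfloor(d-1)/2\rfloor}(f)\le0.$$

**Proof.** Substitute $q_v=\lfloor\frac12\sum_{j\ni v}x_j\rfloor$. The *home* of $q_v$ is $v$, and the home of $x_j$ is one fixed endpoint of $j$. Let $E(W)$ denote the set of edges meeting a vertex set $W$. Variables with homes in $W$ are then functions of the edge variables in $E(W)$.

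Choose a vertex $v_\tau$ in each column. Let $\mu_\tau$ be the uniform distribution on the edge vectors whose parity condition fails exactly at $v_\tau$. We write $\mu_\tau(g)$ for the expectation of $g$. These distributions have the following property.

(∗) *If $W$ misses columns $\tau$ and $\tau'$, and has at most $d-1$ vertices between them, then $\mu_\tau$ and $\mu_{\tau'}$ have the same marginal on $E(W)$.*

Indeed, some wire avoids $W$ between the two columns. Hence there is a path from $v_\tau$ to $v_{\tau'}$ that avoids $W$. Flipping its edges maps one distribution to the other and leaves $E(W)$ unchanged.

For $|T|\le d-1$, put $z_T=\mu_\tau(\chi_T)$, where $\tau$ is any column missing the homes of $T$. By (∗), this is well defined. The variables of $f_v$ have their homes at $v$ and its neighbors. Choosing a column that misses these vertices gives $z(f_v)=\mu_\tau(f_v)=0$. So $z(f)=0$.

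Now let $|K|\le k$, and let $W_K$ be the set of homes of $K$. Choose a run of $3d$ consecutive columns that misses $W_K$. If $Y\subseteq E(W_K\cup W)$ for some $W$ with $|W|\le d-1$, put

$$Z(\chi_Y)=\mu_\tau(\chi_Y),$$

where $\tau$ is a column of the run that misses $W$. By (∗), the value does not depend on $\tau$. It does not depend on $W$ either, since two such sets miss a common column of the run.

Extend $Z$ linearly. After the substitution for the $q_v$, it defines a functional $Z_K$ on all $\chi_T$ with $|T\setminus K|\le d-1$, and this functional agrees with $z$. On the functions of $K$ and any given $d-1$ further variables, it is an expectation under some $\mu_\tau$. This proves the linear assertion.

For the semidefinite assertion we use the argument of Grigoriev [11] and Schoenebeck [20]. Let $h$ have degree at most $e=\lfloor(d-1)/2\rfloor$. Then $1_ah$ is a combination of characters $\chi_Y$ with $Y\subseteq E(W_K\cup W_Y)$ and $|W_Y|\le e$. Since $1_ah^2=(1_ah)^2$, it suffices to show that the matrix

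$$S_{Y,Y'}=Z(\chi_Y\chi_{Y'})$$

is positive semidefinite.

Each $\mu_\tau$ is uniform on an affine subspace over $\mathbb F_2$. Hence $S$ has entries in $\{0,\pm1\}$ and unit diagonal. For any three indices $Y,Y',Y''$, a single column of the run misses all three sets $W_Y,W_{Y'},W_{Y''}$. If $S_{Y,Y'}$ and $S_{Y',Y''}$ are nonzero, the two corresponding characters are constant under the distribution of that column. Therefore $S_{Y,Y''}=S_{Y,Y'}S_{Y',Y''}$. It follows that $S$ is a direct sum of positive semidefinite matrices of rank one. □

**Theorem 10.** *Let $d\ge3$ and $0<\eta\le1$. There is $c>0$ such that, for all large $N$, there is a quadratic function $f$ in at most $N$ variables, of treewidth at most $d+1$ and with $\min f=1$, for which the following hold.*

1. *The linear relaxation $\mathrm{DRL}(d,6d,0)$ is exact on all copies of $f$. It has $O(N^d)$ linking variables and $O(N^{6d})$ blocks of bounded size. The DRL\* and RLT relaxations of rank $d+1$ are also exact.*
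2. *Let $Q$ represent all copies of $f$, with $D\le N^{d-\eta}$ and $M\le2^{N^c}$. Suppose that $s\le N^{d-\eta}$ in the linear case, or $s\le N^{\lceil d/2\rceil-\eta}$ in the semidefinite case. Then $\mathrm{val}_Q(f')\le1/2$ for some copy $f'$.*

**Proof.** Take (14) with $k=\lceil N^c\rceil$ and $L=3d(k+1)$.

For each column, form a bag from the variables of its terms $f_v$. Each bag has fewer than $6d$ variables, and consecutive bags share $d$ variables. By Proposition 3, $\mathrm{DRL}(d,6d,0)$ is exact.

To bound the treewidth, order the vertices column by column, following the path in each column. Let the bag of $v$ consist of the edges whose endpoints $v',v''$ satisfy $v'\le v\le v''$. It contains at most two edges of the wire of $v$, one edge of each other wire, and one edge between wires. So its size is at most $d+2$. Attach to it a leaf bag consisting of $q_v$ and the edges at $v$. This is a tree decomposition of width at most $d+1$.

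After contracting repeated bags, adjacent bags share at most $d+1$ variables. By Proposition 3, rank $d+1$ DRL\* is exact, and hence so is rank $d+1$ RLT.

For 2, apply Theorem 7 with linking degree $d-1$. Take $e=d-1$ in the linear case and $e=\lfloor(d-1)/2\rfloor$ in the semidefinite case. Take $\varepsilon=1/(2+2\|f\|)$. The maximum in (10) is at most $2N^{1-\eta/d}$. Each of $m$, $\log_2(2Ms)$ and $1/\varepsilon$ is $O(N^c)$. Thus (10) holds for large $N$ when $3cC<\eta/d$, and Lemma 9 gives the conclusion. □

Putting $t=d+1$ answers the question about RLT raised in the introduction.

**Corollary 11.** *Let $t\ge4$ and $0<\eta\le1$. There is $c>0$ such that the following holds for all large $N$. Let $Q$ be a block formulation whose bound on every quadratic objective is at least the rank $t$ RLT bound. Then*

$$D>N^{t-1-\eta},\qquad\text{or}\qquad M>2^{N^c},\qquad\text{or}\qquad s>\begin{cases}N^{t-1-\eta}&\text{in the linear case},\\ N^{\lceil(t-1)/2\rceil-\eta}&\text{in the semidefinite case}.\end{cases}$$

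Conversely, rank $t$ DRL\* attains the RLT bound on these objectives with $O(N^t)$ linking variables. To see this, note that a product of $t+1$ variables occurs in only one block of $\mathrm{DRL}(t+1,t+1,0)$, so it can be made private. This coincidence of bounds is the counterpart on the cube of [18, Corollary 13].

### 5.2. A constant relative gap

The gap in Theorem 10 is small compared with $\|f\|$. For linear blocks, the same threshold on the number of linking variables also governs a constant relative gap.

The construction hides each decision in the parity of $d$ bits, and checks the constraints without revealing those parities to any $d-1$ variables. This idea comes from private circuits [14]. The use of protocol views as local witnesses comes from [13].

We use the theorem of Ben-Or, Goldwasser and Wigderson [3] in the following form. Suppose that at least $2d-1$ parties hold one bit each, and let $\phi$ be a Boolean function of these bits. There is a finite randomized protocol over private channels such that:

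- every party always outputs the value of $\phi$;
- the joint distribution of the views of any $d-1$ parties depends only on their inputs and the value of $\phi$.

A *view* consists of a party's input, its random choices and the messages it receives. It determines the messages that the party sends, and its output. Two views are *consistent* if they agree on the messages exchanged between the two parties. By induction on the rounds, pairwise consistent views for all parties are the views of an actual execution [13].

**Theorem 12.** *Let $d\ge3$ and $0<\eta\le1$. There are constants $k_0$, $\gamma_0>0$ and $c>0$ such that, for all large $N$, there is a nonconstant quadratic function $f\ge0$ in at most $N$ variables with the following properties.*

1. *$\mathrm{val}_{d,k_0,0}(f)\ge\gamma_0\|f\|$.*
2. *Every linear block formulation that represents the copies of $f$, with $D,s\le N^{d-\eta}$ and $M\le2^{N^c}$, gives a bound of at most $N^{-c}\|f\|$ on some copy.*

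**Proof.** Put $k=\lceil N^c\rceil$ and $L=2k$. For large $L$ there is a 7-regular graph on $L$ vertices with second eigenvalue at most 5 [8]. A set $U$ of at most $k$ vertices then has at least $(7-5)|U|(1-|U|/L)\ge|U|$ outgoing edges. So it meets at least $4|U|$ edges. By Hall's theorem, any $k$ prescribed vertices can be given in-degree at least 4 by a suitable orientation.

*The objective.* Give each edge $d$ binary variables, called *shares*, whose parity determines its orientation. At each vertex $v$, use the protocol with $7d$ parties, one for each share of an incident edge, to test whether $\operatorname{indeg}(v)\ge4$. Introduce a binary variable $x_{v,i,\psi}$ for each party $i$ at $v$ and each of its possible views $\psi$ with output 1. Let $f_v$ be the sum of

- the terms $(1-\sum_\psi x_{v,i,\psi})^2$;
- the products $x_{v,i,\psi}x_{v,i',\psi'}$ over inconsistent pairs of views;
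- the products of $x_{v,i,\psi}$ with the indicator that the share of party $i$ differs from the input recorded in $\psi$.

Then $f_v$ is quadratic, integer-valued and nonnegative. It can vanish only if $\operatorname{indeg}(v)\ge4$. It depends on at most $k_0$ variables, where $k_0$ depends only on $d$. Put $f=\sum_vf_v$. Both the number of variables and $\|f\|$ are $O_d(L)$.

*Proof of 1.* The function $f_v+(\operatorname{indeg}(v)-4)/4$ is nonnegative, has degree at most $d$, and depends on at most $k_0$ variables. Every $z\in\mathrm{DRL}(d,k_0,0)$ is therefore nonnegative on it. The in-degrees always sum to $7L/2$. Summing over $v$ gives $z(f)\ge L/8$, which proves 1.

*Proof of 2.* We first show that $\mathrm{val}_{d-1,k,d-1}(f)\le0$.

Consider at most $d-1$ parties at $v$, with any values of their inputs. These values extend to a full input on which the test succeeds, because no edge has all its shares fixed. Call the distribution of their views on such an input the *simulated distribution*. By privacy, it does not depend on the extension. It is also compatible with passing to a smaller set of parties.

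Given $K$ with $|K|\le k$, let $W_K$ be the set of vertices that have a view variable in $K$. Choose an orientation in which every vertex of $W_K$ has in-degree at least 4. For any set $K'$ of at most $d-1$ further variables, define a distribution on $K\cup K'$ as follows.

1. Draw all shares uniformly, subject to the chosen orientation.
2. Run the protocol at each vertex of $W_K$.
3. At every other vertex, draw the views needed by $K'$ from the simulated distribution.

Given the shares, different vertices are treated independently. The resulting distributions are compatible as $K'$ varies. They define a functional $Z_K$ satisfying condition 2 of Definition 2.

Any $d-1$ variables involve at most $d-1$ shares, counting the inputs of the parties concerned. These shares are independent and uniform. Given them, the views concerned have the simulated distribution, whether or not their vertex belongs to $W_K$. Thus the moments of degree at most $d-1$ do not depend on $K$, and they define a feasible point $z$.

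To evaluate $f_v$, choose $K$ with $v\in W_K$. The protocol at $v$ is then an actual successful execution, so $z(f_v)=0$. Hence $z(f)=0$.

Finally, apply Theorem 7 with parameters $(d-1,k,d-1)$ and $\varepsilon=N^{-c}$. Condition (10) is checked exactly as in the proof of Theorem 10. □

## 6. Conclusion

For unconstrained pseudoboolean optimization, arbitrary block formulations can be compared, on the worst copy of an objective, with one explicit hierarchy that extends DRL\*. The comparison has sharp exponents when the blocks are linear and of bounded size. It also shows that, on quadratic problems, a shortage of linking variables cannot be made up by $2^{N^c}$ blocks that are each much smaller than the RLT system.

Several questions remain. For rank $t$ RLT on quadratic objectives, the exponent of the required number of linking variables lies between $t-1$ and $t$, and DRL\* attains the upper value. The exponent $c$ given by our proof is small, and we have not tried to optimize it. When both $k$ and $e$ are positive, Corollary 8 compares a formulation having $O(N^k)$ blocks of size $O(N^e)$ with $\mathrm{DRL}(d,k(e+1),e)$, and we do not know whether the factor $e+1$ is necessary. Finally, our model covers linking variables, as in Benders decomposition. Formulations whose blocks are coupled by a few linking constraints, as in Dantzig–Wolfe decomposition, call for a separate analysis.

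## References

[1] E. Adams, M.F. Anjos, F. Rendl, A. Wiegele, A hierarchy of subgraph projection-based semidefinite relaxations for some NP-hard graph optimization problems, INFOR 53 (2015).

[2] E. Balas, S. Ceria, G. Cornuéjols, A lift-and-project cutting plane algorithm for mixed 0–1 programs, Math. Program. 58 (1993).

[3] M. Ben-Or, S. Goldwasser, A. Wigderson, Completeness theorems for non-cryptographic fault-tolerant distributed computation, STOC 1988.

[4] P. Bonami, M. Minoux, Using rank-1 lift-and-project closures to generate cuts for 0–1 MIPs, a computational investigation, Discrete Optim. 2 (2005).

[5] S.O. Chan, J.R. Lee, P. Raghavendra, D. Steurer, Approximate constraint satisfaction requires large LP relaxations, J. ACM 63 (2016).

[6] A. Chattopadhyay, M. Koucký, B. Loff, S. Mukhopadhyay, Simulation beats richness: new data-structure lower bounds, STOC 2018.

[7] M. Conforti, M. Di Summa, Y. Faenza, Balas formulation for the union of polytopes is optimal, Math. Program. 180 (2020).

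[8] J. Friedman, A proof of Alon's second eigenvalue conjecture and related problems, Mem. Amer. Math. Soc. 195 (2008).

[9] M. Göös, S. Lovett, R. Meka, T. Watson, D. Zuckerman, Rectangles are nonnegative juntas, SIAM J. Comput. 45 (2016).

[10] M. Göös, T. Pitassi, T. Watson, Query-to-communication lifting for BPP, SIAM J. Comput. 49 (2020).

[11] D. Grigoriev, Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity, Theoret. Comput. Sci. 259 (2001).

[12] N. Gvozdenović, M. Laurent, F. Vallentin, Block-diagonal semidefinite programming hierarchies for 0/1 programming, Oper. Res. Lett. 37 (2009).

[13] Y. Ishai, E. Kushilevitz, R. Ostrovsky, A. Sahai, Zero-knowledge from secure multiparty computation, STOC 2007.

[14] Y. Ishai, A. Sahai, D. Wagner, Private circuits: securing hardware against probing attacks, CRYPTO 2003.

[15] P.K. Kothari, A.D. Lin, Exponential lower bounds on semidefinite programming relaxations for CSPs, arXiv:2612.02300 (2026).

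[16] P.K. Kothari, R. Meka, P. Raghavendra, Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs, STOC 2017.

[17] J.R. Lee, P. Raghavendra, D. Steurer, Lower bounds on the size of semidefinite programming relaxations, STOC 2015.

[18] M. Minoux, H. Ouzia, DRL\*: A hierarchy of strong block-decomposable linear relaxations for 0–1 MIPs, Discrete Appl. Math. 158 (2010).

[19] R. O'Donnell, Analysis of Boolean Functions, Cambridge University Press, 2014.

[20] G. Schoenebeck, Linear level Lasserre lower bounds for certain k-CSPs, FOCS 2008.

[21] H.D. Sherali, W.P. Adams, A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, SIAM J. Discrete Math. 3 (1990).

[22] M.J. Wainwright, M.I. Jordan, Treewidth-based conditions for exactness of the Sherali–Adams and Lasserre relaxations, Technical Report 671, University of California, Berkeley, 2004.
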